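# A SHORT PROOF OF THE ERROR RATE FOR QUADRATIC MANIFOLD FITTING

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the error rate stated in *Manifold fitting and projection via quadratic approximation*. We write the normal equations with one random matrix, bound that matrix by one integral, and apply Chebyshev's inequality once. No moment is expanded and no random matrix is inverted. The bound holds for finite samples, and the intrinsic dimension replaces the ambient one. The companion contraction theorem for the projection step turns out to be false as printed. We give a counterexample and prove a corrected, global version in a few lines.

*Keywords and phrases:* Manifold fitting, local least squares, quadratic projection, contraction.

## 1. Introduction

A smooth manifold agrees with a paraboloid up to third order near each of its points. The manuscript named above, cited below as MFP, builds a two-step method on this fact. It fits the paraboloid by weighted least squares, and then projects an outlier onto it by a fixed point iteration.

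We take the main theorem of MFP to be its statistical guarantee, Theorem 4.3. With $n$ observations in $\mathbb R^D$ and bandwidth $h$, it states that the fitted coefficients satisfy

$$\hat\theta_k-\theta_k=O(h)+O_p\Big(\frac1{\sqrt{nh^{D-2}}}\Big).\tag{1}$$

Our Theorem 4.2 contains (1), and its whole proof is Appendix A.1. Section 5 treats the guarantee for the second step, Theorems 5.3 and 5.4 of MFP. No result of MFP is used.

*1.1. Manifold Parameterization.* Let $\mathcal M\subset\mathbb R^D$ be an embedded $C^3$ manifold of dimension $d<D$, and fix $x_0\in\mathcal M$. Let the columns of $U$ and $U_\perp$ be orthonormal bases of the tangent and normal spaces at $x_0$. Inside a ball $\|x-x_0\|\le r$, the manifold coincides with a graph

$$x(\tau)=x_0+U\tau+U_\perp\phi(\tau),\qquad \phi(0)=0,\quad\nabla\phi(0)=0.$$

We take $r$ so small that $\phi$ is $C^3$ and $\|\phi(\tau)\|\le\|\tau\|$ on $\|\tau\|\le r$.

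## 2. Related work

*2.1. Local Polynomial Fitting.* The argument in MFP follows the moment method of Ruppert and Wand (1994), which Bickel and Li (2007) adapted to manifolds. It introduces a second design matrix for the cubic Taylor terms, computes means and variances of two matrix products, and expands a random inverse. It also rescales an integral over $\mathcal M$ by $h^D$, where the correct factor is $h^d$.

Aamari and Levrard (2019) obtain curvature rates in the intrinsic dimension for a different estimator, which fits the tangent space as well. Tapiro Moshe, Aizenbud and Sober (2026) bound derivatives of the moving least squares approximant for noiseless random samples in a Euclidean domain. They control the number of local samples, then the least eigenvalue of the empirical moment matrix, and then the shape functions.

*2.2. Quadratic Projection.* Zhai, Chen and Sun (2023, Theorem 2) prove convergence of a more general version of the iteration through strong convexity. They assume that the iterates eventually stay in a prescribed ball, and they observe numerically that alternate iterates can have different limits. Zhai and Li (2024, 2026) study the projection problem further.

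*2.3. Difference.* Our proofs save work in three places.

1. The Taylor remainder is an extra column of the design matrix. One envelope then controls the bias, the variance and the kernel tails.
2. One identity gives both the error bound and uniqueness of the estimator. Local sample counts and a separate eigenvalue estimate for the empirical matrix are not needed.
3. The projection step becomes a linear system whose matrix is the identity plus a skew-symmetric matrix. No bound on the iterates is needed.

The underlying devices are classical. Centering at the population least squares solution is standard in random design regression; see Hsu, Kakade and Zhang (2014). Absorbing an error term into the left side is the usual perturbation argument for linear systems (Higham, 2002, Chapter 7). Augmented systems for damped least squares appear in Saunders (1995), and the sign change that makes their off-diagonal part skew is discussed by Benzi, Golub and Liesen (2005).

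## 3. Preliminary: Tensor Notation

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For $\tau\in\mathbb R^d$, let $g(\tau)$ list the $d(d+1)/2$ monomials of degree two in its coordinates. Then $\|g(\tau)\|\le\|\tau\|^2$.

A tensor $\mathcal A$ with symmetric slices $S^k$ acts by $\mathcal A(\tau,\eta)_k=\tau^TS^k\eta$. Define the matrix $B_\tau$ by $B_\tau\eta=\mathcal A(\tau,\eta)$. The tensor norm used in MFP is

$$a=\max_{\|u\|=1}\Big\|\sum_ku_kS^k\Big\|,$$

so $\|B_\tau\|\le a\|\tau\|$.

## 4. Fitting Model

*4.1. Weighted Least Squares.* Fix a column $u^k$ of $U_\perp$ and the corresponding component $\phi_k$ of $\phi$. The true coefficient vector $\theta_k$ is defined by

$$\tfrac12\phi_k(\tau)=g(\tau)^T\theta_k+O(\|\tau\|^3).\tag{2}$$

Put $\tau_i=U^T(x_i-x_0)$ and $z_i=\frac12(u^k)^T(x_i-x_0)$. The estimator $\hat\theta_k$ is any minimizer of

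$$\sum_{i=1}^nK\Big(\frac{x_i-x_0}h\Big)\big\{g(\tau_i)^T\theta-z_i\big\}^2.\tag{3}$$

As in Assumption 4.1 and Appendix A.1 of MFP, the observations are noiseless and the frame at $x_0$ is exact. The conditions on the density and kernel are left implicit there. The following suffice.

**ASSUMPTION 4.1.** *The $x_i$ are independent and identically distributed on $\mathcal M$. Near $x_0$, their law has a density with respect to volume that lies between two positive constants. The kernel $K$ is measurable, is bounded away from zero near the origin, and satisfies $0\le K(v)\le C_K(1+\|v\|)^{-d-6}$.*

REMARK. The Gaussian kernel and the usual compactly supported kernels qualify. The calculation in MFP uses fifth moments of $K$ on $\mathbb R^D$. Every bounded, radially nonincreasing probability kernel with such moments qualifies too, since it is $O(\|v\|^{-D-5})$ and $D\ge d+1$.

*4.2. Asymptotic Properties.*

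**THEOREM 4.2.** *Under Assumption 4.1, there are a constant $C$ and nonrandom vectors $b_h$, with $\|b_h\|\le C$, such that the following holds for all $n\ge1$ and $h,t\in(0,1]$. With probability at least $1-C/(t^2nh^d)$, the minimizer of (3) is unique and*

$$\|\hat\theta_k-\theta_k-hb_h\|\le th.$$

*Consequently, if $nh^d\to\infty$, then*

$$\hat\theta_k-\theta_k=O(h)+O_p\Big(\frac1{\sqrt{nh^{d-2}}}\Big),\tag{4}$$

*where the $O(h)$ term is nonrandom. Since $h^{d-2}\ge h^{D-2}$, this implies (1).*

See Appendix A.1 for the proof.

REMARK. MFP names no range of bandwidths. Its expansion of the inverse requires $nh^D$ to be large, and it recommends $h\asymp n^{-1/D}$. As $h\to0$, both cases satisfy $nh^d\to\infty$. This condition cannot be dropped: if $K$ has compact support and $nh^d$ stays bounded, then all weights in (3) vanish with probability bounded away from zero.

## 5. Nonlinear Projection

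*5.1. The Iteration.* Given an outlier $\bar x$, put $s=U^T(\bar x-x_0)$ and $c=U_\perp^T(\bar x-x_0)$. Projection onto the paraboloid with tensor $\mathcal A$ amounts to minimizing

$$f(\tau)=\|s-\tau\|^2+\|c-\mathcal A(\tau,\tau)\|^2.$$

MFP starts at $\tau^{(0)}=s$ and iterates $\tau^{(j+1)}=\Phi(\tau^{(j)})$, where

$$\Phi(\tau)=\arg\min_\eta\big\{\tfrac12\|s-\eta\|^2+\|c-B_\tau\eta\|^2\big\}.$$

In terms of the residual $\rho(\tau)=c-B_\tau\Phi(\tau)$, the normal equation is

$$\Phi(\tau)-2B_\tau^T\rho(\tau)=s.\tag{5}$$

Let $\beta=\sup_j\|\tau^{(j)}\|$ and $L=4\beta^2a^3\|c\|+2a^2\|s\|$. Theorem 5.3 of MFP asserts that, if $L<1$, each step is at most $L$ times as long as the preceding one. This is false.

EXAMPLE 1. Take $d=1$, $D=2$, $\mathcal A(\tau,\eta)=\tau\eta$, $c=-1/2$ and $s>0$. Then

$$\Phi(\tau)=\frac{s-\tau}{1+2\tau^2},$$

so the iterates are $s,0,s,0,\dots$. For $s=1/4$ we have $L=5/8$, yet the iteration does not converge.

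*5.2. Convergence.* A valid constant is

$$L_0=a\sqrt{2\|s\|^2+4\|c\|^2}.$$

**THEOREM 5.1.** *For all $\tau,\eta\in\mathbb R^d$,*

$$\|\Phi(\tau)-\Phi(\eta)\|\le L_0\|\tau-\eta\|,\qquad 2a\|\rho(\tau)\|\le L_0.$$

See Appendix A.2 for the proof. Part (i) of the next theorem is Theorem 5.4 of MFP.

**THEOREM 5.2.** *(i) If the iterates converge to $\tau^*$, then $\tau^*$ is stationary for $f$. It is a strict local minimizer if $H=I-2\sum_k\rho_k(\tau^*)S^k+4B_{\tau^*}^TB_{\tau^*}$ is positive definite.*

*(ii) If $L_0<1$, the iterates converge geometrically, from any starting point, to the unique global minimizer of $f$.*

PROOF. A limit $\tau^*$ is a fixed point of $\Phi$, so $\rho(\tau^*)=c-\mathcal A(\tau^*,\tau^*)$. Expand the two squares in $f(\tau^*+v)$. The linear terms cancel by (5), leaving

$$f(\tau^*+v)-f(\tau^*)=\|v\|^2-2\langle\rho(\tau^*),\mathcal A(v,v)\rangle+\|2B_{\tau^*}v+\mathcal A(v,v)\|^2.$$

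The right side is $v^THv+O(\|v\|^3)$, which proves (i). By Theorem 5.1 it is also at least $(1-L_0)\|v\|^2$. Together with Banach's fixed point theorem, this proves (ii). □

REMARK. The threshold $1$ in (ii) cannot be raised, because $L_0=\sqrt{1+2s^2}$ in Example 1 and $s$ may be arbitrarily small.

REMARK. Appendix A.3 of MFP loses one term and some factors. Restoring them gives the constant

$$L_1=2a\|c\|+4a^2\beta\|s\|+8a^3\beta^2\|c\|.$$

Since $\beta\ge\|s\|$, the condition $L_1<1$ implies $L_0^2\le L_1<1$. Thus Theorem 5.2(ii) applies whenever the repaired hypothesis holds. The rate $L_1$ itself is recovered at the end of Appendix A.2.

## APPENDIX A

### A.1. Proof of the Error Rate

PROOF OF THEOREM 4.2. Constants do not depend on $n$, $h$ or $t$. The volume element of the graph is bounded above and below. After shrinking $r$, the measure $P(\tau_1\in\cdot\,,\ \|x_1-x_0\|\le r)$ therefore has a bounded Lebesgue density, which is bounded away from zero on $\|\tau\|\le r/2$.

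*The matrix.* Put

$$v_i=\frac{x_i-x_0}h,\qquad \gamma_i=g(\tau_i/h),\qquad e_i=\frac{z_i-g(\tau_i)^T\theta_k}{h^3}.$$

Then $\|\gamma_i\|\le\|v_i\|^2$ and $|e_i|\le C\|v_i\|^3$. The second bound is (2) when $\|x_i-x_0\|\le r$. It holds elsewhere because the numerator of $e_i$ grows at most quadratically in $\|x_i-x_0\|$.

For $\theta=\theta_k+h\xi$, the $i$th residual in (3) is $h^3(\gamma_i^T\xi-e_i)$. So the minimizers correspond to the solutions of the normal equations

$$\bar Z\binom\xi1=0,\qquad \bar Z=\frac1n\sum_{i=1}^nZ_i,\qquad Z_i=h^{-d}K(v_i)\,\gamma_i\,[\,\gamma_i^T,\ -e_i\,].\tag{6}$$

*Its moments.* The kernel bound gives $\|Z_i\|_F\le Ch^{-d}(1+\|v_i\|)^{-d-1}$. Splitting at $\|x_1-x_0\|=r$, we get

$$\mathrm E\|Z_1\|_F\le Ch^{-d}\Big\{\int_{\mathbb R^d}(1+\|\tau\|/h)^{-d-1}d\tau+(h/r)^{d+1}\Big\}\le C.$$

Since also $\|Z_1\|_F\le Ch^{-d}$, independence gives

$$\mathrm E\|\bar Z-\mathrm EZ_1\|_F^2\le\frac{\mathrm E\|Z_1\|_F^2}n\le\frac C{nh^d}.\tag{7}$$

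Write $\mathrm EZ_1=[\Gamma,-m]$, and choose $\delta\in(0,r/2]$ with $K$ bounded away from zero on $\|v\|\le2\delta$. Keeping only the points of the graph with $\|\tau\|\le\delta h$ yields

$$\Gamma\succeq\kappa\int_{\|u\|\le\delta}g(u)g(u)^Tdu\succeq\lambda I$$

for constants $\kappa,\lambda>0$, because a nonzero quadratic form cannot vanish on a ball. Hence $b_h=\Gamma^{-1}m$ satisfies $1+\|b_h\|\le R$ for a constant $R$.

*The identity.* Every solution $\xi$ of (6) satisfies

$$\Gamma(\xi-b_h)=(\mathrm EZ_1-\bar Z)\binom\xi1.$$

By (7) and Chebyshev's inequality, $\|\bar Z-\mathrm EZ_1\|_F\le\lambda t/(2R)$ with probability at least $1-C/(t^2nh^d)$. On this event,

$$\|\xi-b_h\|\le\frac t{2R}\big(R+\|\xi-b_h\|\big)\le\frac t2+\frac12\|\xi-b_h\|,$$

so $\|\xi-b_h\|\le t$. Least squares solutions form a nonempty affine space. Here that space is bounded, so it is a single point.

Finally, for any fixed $M>0$, take $t=M/\sqrt{nh^d}$, which is eventually at most $1$. The failure probability is at most $C/M^2$, which gives (4). □

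### A.2. Proof of the Contraction Bound

PROOF OF THEOREM 5.1. Put

$$w(\tau)=\binom{\Phi(\tau)}{\sqrt2\,\rho(\tau)},\qquad y=\binom s{\sqrt2\,c},\qquad J_\tau=\sqrt2\begin{pmatrix}0&-B_\tau^T\\B_\tau&0\end{pmatrix}.$$

Equation (5) and the definition of $\rho$ say that $(I+J_\tau)w(\tau)=y$. Since $J_\tau$ is skew-symmetric, $\|(I+J_\tau)u\|\ge\|u\|$ for every $u$. Thus $\|w(\tau)\|\le\|y\|$, and $2a\|\rho(\tau)\|\le\sqrt2a\|y\|=L_0$.

Subtracting the systems for $\tau$ and $\eta$ gives

$$(I+J_\tau)\big(w(\tau)-w(\eta)\big)=J_{\eta-\tau}\,w(\eta).\tag{8}$$

Therefore

$$\|\Phi(\tau)-\Phi(\eta)\|\le\|w(\tau)-w(\eta)\|\le\sqrt2a\|\tau-\eta\|\,\|y\|=L_0\|\tau-\eta\|.\qquad\square$$

REMARK. To recover the rate $L_1$, let $\|\tau\|,\|\eta\|\le\beta$ and eliminate the second block of (8):

$$(I+2B_\tau^TB_\tau)\big(\Phi(\tau)-\Phi(\eta)\big)=2B_{\tau-\eta}^T\rho(\eta)-2B_\tau^TB_{\tau-\eta}\Phi(\eta).$$

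Comparing the minimizer $\Phi(\eta)$ with the candidate $s$ gives $\|\rho(\eta)\|\le\|c\|+a\beta\|s\|$. Solving (5) for $\Phi(\eta)$ gives $\|\Phi(\eta)\|\le\|s\|+2a\beta\|c\|$. Since $I+2B_\tau^TB_\tau\succeq I$, it follows that $\|\Phi(\tau)-\Phi(\eta)\|\le L_1\|\tau-\eta\|$.

## REFERENCES

AAMARI, E. and LEVRARD, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *The Annals of Statistics* **47** 177–204.

ANONYMOUS (MFP). Manifold fitting and projection via quadratic approximation. Manuscript, National University of Singapore.

BENZI, M., GOLUB, G. H. and LIESEN, J. (2005). Numerical solution of saddle point problems. *Acta Numerica* **14** 1–137.

BICKEL, P. J. and LI, B. (2007). Local polynomial regression on unknown manifolds. arXiv:0708.0983.

HIGHAM, N. J. (2002). *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM.

HSU, D., KAKADE, S. M. and ZHANG, T. (2014). Random design analysis of ridge regression. *Foundations of Computational Mathematics* **14** 569–600.

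RUPPERT, D. and WAND, M. P. (1994). Multivariate locally weighted least squares regression. *The Annals of Statistics* **22** 1346–1370.

SAUNDERS, M. A. (1995). Solution of sparse rectangular systems using LSQR and CRAIG. *BIT Numerical Mathematics* **35** 588–604.

TAPIRO MOSHE, S., AIZENBUD, Y. and SOBER, B. (2026). Moving least squares without quasi-uniformity: A stochastic approach. arXiv:2601.13782.

ZHAI, Z., CHEN, H. and SUN, Q. (2023). Quadratic matrix factorization with applications to manifold learning. arXiv:2301.12965.

ZHAI, Z. and LI, X. (2024). Subspace-constrained quadratic matrix factorization: Algorithm and applications. arXiv:2411.04717.

ZHAI, Z. and LI, X. (2026). Robust subspace-constrained quadratic models for low-dimensional structure learning. arXiv:2605.20300.
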